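# Multi-hop Distributed Detection with One-bit Memories: The Optimal Neyman–Pearson Exponent for Monotone Stationary Rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fusion center (FC) that stores only its last decision and uses a time-invariant rule has, at best, a steady-state miss probability of order $1/\prod_i R_i$, where $R_i$ is the odds ratio of sensor $i$. We ask what happens when its decisions pass down a line of relays that have no sensors and likewise store and forward only their own last decision. We consider $L$ nodes with time-invariant randomized rules that are monotone in the received and stored bits, and bound the false alarm probability of the last node by $\alpha$ at every stage. For this class we determine the smallest steady-state miss probability, up to a factor depending only on $L$ and $\alpha$. Its exponent has an explicit formula and lies between $3^{(L-2)/3}$ and $3^{L/3}$ times that of the FC alone. The miss probability therefore falls doubly exponentially in the number of hops, although no observation is added. For symmetric sensors, the exponent is proportional to the largest product of positive integers with sum $L+1$.

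**Index Terms.** Distributed detection; Neyman–Pearson; finite memory; multi-hop networks.

## I. Introduction

The decisions of a fusion center are often passed on to other nodes before anyone acts on them. Zeng, Ren and Wu [1] studied an FC that receives $n$ binary sensor messages at each stage, remembers only its previous decision, and keeps its false alarm probability below $\alpha$. Their stationary rule has steady-state miss probability

$$
\frac{1-\alpha}{1-\alpha+\alpha\prod_{i=1}^n R_i}. \tag{1}
$$

They motivate the one-bit memory by the case of an FC that acts as a relay in a multi-hop network, but they analyze a single hop. This paper asks what the later hops can do when each of them is the same kind of one-bit device.

One might expect them to do nothing useful. A relay without sensors has a single binary input, and (1) with $n=1$ says that one bit of memory cannot improve the odds ratio of such an input. However, (1) assumes that the input is independent over time. The decisions of the FC are not, and the lengths of their runs carry information. We show how a relay can extract this information and re-encode it in its own run lengths, and we find the largest resulting gain for monotone rules.

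### A. Related literature

Hellman and Cover [2] proved that the steady-state decision of a time-invariant $m$-state machine has odds ratio at most $(\prod_iR_i)^{m-1}$ in this setting, and that the bound can be approached. See [3] for a survey. A line of $L$ one-bit nodes has $2^L$ states, but only one of its bits sees the data, and each other bit sees only its predecessor. The theorem in [2] gives an upper bound for such a line and no construction.

In tandem and tree networks [4], [5], each node acts once, so there are no run lengths to exploit. Information-theoretic multi-hop testing [6] limits the communication rate and leaves the memory free.

The closest ideas come from biophysics. The delay chain in Section IV is kinetic proofreading [7], in the resetting form of [8], and its gain is linear in its length. Owen and Horowitz [9] obtained a sensitivity exponential in the number of binary sites by a mechanism called nested hysteresis. There, every site is exposed to the signal and to all the preceding sites. Like them, we use separated time scales and spanning-tree formulas. We know of no earlier work that obtains an exponential gain along a line of one-bit nodes, or that determines its rate.

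### B. Main results

All results concern time-invariant rules and the steady-state miss probability of the last node.

(i) We give a block algorithm whose miss probability is at most $(L/\alpha)^Le^{-E_L}$, up to arbitrarily small slack, where $E_L$ is explicit (Theorem 1). It costs $O(n)$ operations per stage at the FC and $O(1)$ at each relay.

(ii) We prove that every monotone line with a unique steady state and false alarm probability at most $\alpha$ has miss probability at least $c_L(1-\alpha)e^{-E_L}$ (Theorem 2). The constant $c_L>0$ does not depend on the sensors.

(iii) We show that $E_L$ is within a factor $3^{2/3}$ of $3^{L/3}\sum_i\log R_i$ (Lemma 2). A single machine with the same $L$ bits has exponent $(2^L-1)\sum_i\log R_i$.

Section II formulates the problem, and Section III collects preliminaries. Sections IV and V present the algorithm and its optimality. Section VI gives a numerical example, and Section VII concludes. The converse is proved in the appendices.

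## II. Problem Formulation

### A. System Architecture

The hypothesis, $H_0$ or $H_1$, does not change over time. At stage $k$ the sensors produce $\mathbf U^k\in\{0,1\}^n$.

**Assumption 1.** Given the hypothesis, the bits $U_i^k$ are independent over $i$ and $k$. They equal $1$ with probability $p_i$ under $H_1$ and $q_i$ under $H_0$, where $0<q_i<p_i<1$.

Put

$$
a=\sum_{i=1}^n\log\frac{p_i}{q_i},\qquad b=\sum_{i=1}^n\log\frac{1-q_i}{1-p_i}.
$$

The likelihood ratio of $\mathbf U^k$ lies in $[e^{-b},e^a]$. With $R_i=p_i(1-q_i)/(q_i(1-p_i))$, we have $a+b=\sum_i\log R_i$.

Node $1$ is the FC, and nodes $2,\dots,L$ are relays. Node $j$ holds one bit $Y_j^k$, initially $0$, which serves as its decision, its memory and its outgoing message. Write $Y_0^k=\mathbf U^k$. At each stage the nodes update in order:

$$
Y_j^k=\mathbf 1\{\xi_j^k\le g_j(Y_{j-1}^k,Y_j^{k-1})\}. \tag{2}
$$

The $\xi_j^k$ are independent and uniform on $[0,1]$. The rule $g_j$ takes values in $[0,1]$ and does not depend on $k$.

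**Assumption 2.** Each $g_j(x,y)$ is nondecreasing in $y$, and for $j\ge2$ also in $x$. Under each hypothesis, the chain $(Y_1^k,\dots,Y_L^k)$ has a unique stationary law.

**Remark 1.** Monotonicity holds for the two-threshold likelihood ratio rules of [1] whenever the test used after an alarm is at least as lenient as the test used after no alarm. This includes the optimized rule of [1]. It also allows relays that raise or clear alarms spontaneously.

### B. Problem of Interest

Let $p^k$ and $q^k$ be the probabilities of $Y_L^k=1$ under $H_1$ and $H_0$. For $\alpha\in(0,1)$, we seek

$$
\beta_L(\alpha)=\inf\Big\{1-\lim_{k\to\infty}p^k\ :\ q^k\le\alpha\text{ for all }k\Big\},
$$

where the infimum is over rules satisfying Assumption 2. As usual in serial detection, the constraint applies to the final decision only.

## III. Preliminaries: Monotone Lines and the Exponent

**Lemma 1.** Under Assumptions 1 and 2, $p^k$ and $q^k$ are nondecreasing and converge to their stationary values.

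*Proof.* For fixed sensor messages and fixed $\xi$'s, the update (2) preserves the coordinatewise order. Start from the all-zero state at stage $-k$. The state at stage $0$ is then nondecreasing in $k$. Its limit has a stationary law, and that law is unique. ∎

This is monotone coupling from the past [10]. By Lemma 1, the false alarm constraint needs to be checked only in the steady state.

For an integer $m\ge1$, define the linear maps

$$
\mathsf O_m(a,b)=(0,\ ma+b),\qquad \mathsf A_m(a,b)=(a+mb,\ 0).
$$

For $a,b\ge0$, let $E_L(a,b)$ be the largest second coordinate obtainable from $(a,b)$ by a sequence of these maps whose indices sum to $L$. It is a maximum of linear forms with nonnegative coefficients. We write $E_L$ when $(a,b)$ is the pair of the sensors. Let $M(x)$ be the largest product of positive integers with sum $x$, and put $M(0)=1$.

**Lemma 2.** We have

$$
E_L=\max_{m_1+\dots+m_r=L}\ m_2\cdots m_r\times
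\begin{cases}m_1a+b,& r\text{ odd},\\ a+m_1b,& r\text{ even},\end{cases} \tag{3}
$$

where $r$ and the $m_i$ are positive integers. Consequently,

$$
3^{(L-2)/3}(a+b)\le E_L\le 3^{L/3}(a+b).
$$

If $a=b$, as for symmetric sensors with $q_i=1-p_i$, then $E_L=a\,M(L+1)$.

*Proof.* The maps are monotone. On nonnegative pairs, $\mathsf O_{m'}\mathsf O_m=\mathsf O_m\le\mathsf O_{m+m'}$, and likewise for $\mathsf A$. So some optimal sequence alternates between the two types and ends with $\mathsf O$. This gives (3), and the case $a=b$ follows.

Taking $m_1=1$ gives $E_L\ge(a+b)M(L-1)$. Bounding the last factor in (3) by $m_1(a+b)$ gives $E_L\le(a+b)M(L)$. Finally, $3^{(x-1)/3}\le M(x)\le3^{x/3}$. The lower bound uses as many parts equal to $3$ as possible, and the upper bound uses $m\le3^{m/3}$ for integers $m\ge1$. ∎

## IV. The Block Algorithm

### A. Algorithm Development

Each relay is given two probabilities $(\lambda,\mu)$. It copies an incoming $1$ with probability $\lambda$, copies an incoming $0$ with probability $\mu$, and otherwise keeps its bit. The FC does the same, reading the all-one sensor vector as $1$ and the all-zero vector as $0$, and ignoring other vectors. This is the form of the optimized rule in [1].

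A *block* of length $m$ consists of a head and $m-1$ followers. It has parameters $s,t>0$ and a small $\eta>0$. The head uses $(\lambda,\mu)=(\eta s,\eta t)$.

- In an *OR block*, the followers use $(1,\eta)$. A $1$ crosses the block at once, while a $0$ crosses only if the head stays at $0$ long enough.
- In an *AND block*, the followers use $(\eta,1)$, and the roles of $0$ and $1$ are exchanged.

Let $x_h$ and $\bar x_h$ be the stationary probabilities under $H_h$ that the head reads $1$ and $0$, respectively. We call

$$
(a',b')=\Big(\log\frac{x_1}{x_0},\ \log\frac{\bar x_0}{\bar x_1}\Big)
$$

the *evidence pair* of the input. For the FC it equals $(a,b)$.

### B. Performance Analysis

**Lemma 3.** Suppose that the system upstream of a block has a unique stationary law and that $x_h,\bar x_h>0$. Then the system including the block has a unique stationary law. Put $u_h=sx_h$ and $d_h=t\bar x_h$. As $\eta\to0$, the stationary output $Y$ of the block satisfies

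$$
P_h(Y=0)\to\frac{d_h}{u_h+d_h}(1+u_h)^{-(m-1)}\quad\text{(OR block)}, \tag{4}
$$

$$
P_h(Y=1)\to\frac{u_h}{u_h+d_h}(1+d_h)^{-(m-1)}\quad\text{(AND block)}. \tag{5}
$$

*Proof.* By symmetry it suffices to treat an OR block. Whenever the head copies a $1$, the whole block becomes $1$ and forgets its past. This proves uniqueness.

The state of the block consists of $z$ zeros followed by $m-z$ ones. Up to $O(\eta^2)$, its transition probabilities are as follows:

- $z\to0$ with probability $\eta s$, if $z\ge1$ and the head reads $1$;
- $0\to1$ with probability $\eta t$, if the head reads $0$;
- $z\to z+1$ with probability $\eta$, if $1\le z<m$.

Any limit of the joint stationary laws as $\eta\to0$ is stationary for the chain with $\eta=0$. It is therefore the product of the upstream stationary law and a law $\nu$ of $z$. Dividing the balance equations for $z$ by $\eta$ shows that $\nu$ is stationary for the three rates $u_h$, $d_h$ and $1$.

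Hence $\nu(z\ge1)=d_h/(u_h+d_h)$, and $\nu(z=i)=u_h\,\nu(z\ge i+1)$ for $1\le i<m$. The second identity says that $\nu(z\ge i+1)=\nu(z\ge i)/(1+u_h)$, which gives (4). ∎

**Theorem 1.** Under Assumption 1, for every $L\ge1$ and $\alpha\in(0,1)$,

$$
\beta_L(\alpha)\le(L/\alpha)^L\,e^{-E_L}.
$$

*Proof.* In (4), take $t=1$ and let $s\to\infty$. The right side is asymptotic to $\bar x_h/(sx_h)^m$, so the evidence pair of the output tends to $\mathsf O_m(a',b')$. In the same way, $s=1$ and $t\to\infty$ in (5) give $\mathsf A_m(a',b')$.

Take a sequence of maps that attains $E_L$ and ends with some $\mathsf O_m$. Build the corresponding blocks in order, starting at the FC. In each block but the last, choose $s$ or $t$ large and then $\eta$ small. Since the maps are continuous, the evidence pair $(a',b')$ entering the last block can be made to satisfy $ma'+b'\ge E_L-\delta$, for any $\delta>0$.

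In the last block, choose $s$ and $t$ so that $u_0=\kappa$ and $d_0=1$. Then $u_1=\kappa e^{a'}$ and $d_1=e^{-b'}$. By (4), as $\eta\to0$,

$$
P_0(Y_L=0)\to(1+\kappa)^{-m},\qquad
P_1(Y_L=0)\to\frac1{(1+\kappa e^{a'+b'})(1+\kappa e^{a'})^{m-1}}. \tag{6}
$$

Take $\kappa=\alpha/m$. The first limit exceeds $e^{-\alpha}>1-\alpha$, so by Lemma 1 the constraint holds at every stage when $\eta$ is small. The second limit is less than $(m/\alpha)^me^{-E_L+\delta}$. Since $m\le L$ and $\delta$ is arbitrary, the theorem follows. ∎

**Remark 2.** A head converts the probability of its input into a run length. Each follower then adds the exponent of that run length once more. Thus every block after the first multiplies the exponent by its length $m$, and $m^{1/m}$ is largest at $m=3$. There is no conflict with the data processing inequality, because $Y_L^k$ depends on the whole past of the FC's output.

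## V. Optimality of the Block Algorithm

A general monotone line can behave quite differently from the block algorithm. Spontaneous switching at the relays creates bursts on many time scales, and later relays can amplify them. The next theorem shows that this improves the bound by at most a constant factor.

**Theorem 2.** For every $L\ge1$ there is $c_L>0$, depending only on $L$, such that every line satisfying Assumptions 1 and 2 obeys

$$
P_1(Y_L=0)\ge c_L\,P_0(Y_L=0)\,e^{-E_L}
$$

in the steady state.

The proof has two parts. Appendix A studies a line whose switching probabilities are exponential in a large parameter. It shows that the nodes slower than all their predecessors act as block heads. Appendix B shows that, from one such node to the next, the difference between the hypotheses grows by at most $\mathsf O_m$ or $\mathsf A_m$. It then transfers the estimate to arbitrary switching probabilities.

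Theorems 1 and 2 together answer the question of Section II.

**Corollary 1.** For monotone time-invariant lines as in Assumptions 1 and 2,

$$
c_L(1-\alpha)\,e^{-E_L}\le\beta_L(\alpha)\le(L/\alpha)^L\,e^{-E_L}.
$$

In particular, for $n$ identical sensors and fixed $L$ and $\alpha$,

$$
\lim_{n\to\infty}-\frac1n\log\beta_L(\alpha)=E_L\Big(\log\frac pq,\ \log\frac{1-q}{1-p}\Big).
$$

## VI. Numerical Example

We use a setting from [1], with $n=4$, $p=0.61$ and $q=\alpha=0.39$, so that $a=b$. The table evaluates (6) at the limiting evidence pair, as $\kappa\uparrow(1-\alpha)^{-1/m}-1$. The entries are limits approached by the construction, and the first row equals (1).

| $L$ | Block lengths | $E_L/a$ | Miss probability |
|---|---|---|---|
| 1 | (1) | 2 | $4.2\times10^{-2}$ |
| 2 | (2) | 3 | $3.4\times10^{-2}$ |
| 3 | (1, 2) | 4 | $8.2\times10^{-3}$ |
| 4 | (2, 2) | 6 | $2.7\times10^{-4}$ |
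| 5 | (2, 3) | 9 | $1.6\times10^{-5}$ |
| 6 | (2, 2, 2) | 12 | $6.0\times10^{-9}$ |

Each block is much slower than the one before it, so these values require very many stages.

## VII. Conclusion and Discussion

Relays that have no sensors and remember only their last decision can multiply the miss exponent of a one-bit FC. For monotone time-invariant rules, the optimal exponent is given by (3) and grows like $3^{L/3}$.

Two questions remain open. The converse uses monotonicity, and for arbitrary time-invariant rules we know only that the exponent lies between $E_L$ and the value $(2^L-1)(a+b)$ from [2]. We have also not optimized the time needed to approach the steady state.

## Appendix A: Time Scales of a Monotone Line

**Autonomous lines.** An *autonomous line* is a monotone line of the form (2) whose first node has no input. That node is described by two probabilities $g_1(0)\le g_1(1)$. All probabilities are assumed to lie in $(0,1)$. Freezing $Y_i$ at $0$ or at $1$ turns the nodes after $i$ into a shorter autonomous line.

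Let $\theta$ be the vector of logits $\log(g/(1-g))$ of all the probabilities. It ranges over a closed polyhedral cone $\mathcal C$ with nonempty interior.

Node $j$ is *set* at stage $k$ if $\xi_j^k\le g_j(Y_{j-1}^k,0)$, and *reset* if $\xi_j^k>g_j(Y_{j-1}^k,1)$. A set makes its bit $1$, a reset makes it $0$, and otherwise the bit is kept. These events do not depend on the bit of node $j$ itself. Define:

- $T_j^+$, the mean time to the first set of node $j$, starting from all zeros;
- $G_j^+(\ell)$, the probability that this time is at most $\ell$;
- $W_j^+(\ell)$, the stationary probability of a set in a given window of $\ell$ stages.

Define $T_j^-,G_j^-,W_j^-$ in the same way for resets, starting from all ones. Put $\tau_j=\min(T_j^+,T_j^-)$. Every statement below has a mirror image, obtained by exchanging $0$ and $1$.

**Two known results.** The first is the Harris inequality [11]: two events that are both decreasing in a family of independent random variables are positively correlated. It applies to the stationary trajectory, which is a decreasing function of the $\xi$'s by the proof of Lemma 1.

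The second consists of the tree and forest formulas [12, Ch. 6, §3]. They apply to the stationary probabilities of a finite irreducible chain, and to the hitting distribution and mean hitting time of a set reachable from every state. Each such quantity is a ratio of polynomials in the transition probabilities, with fixed nonnegative coefficients.

Our transition probabilities are products of factors $g$ and $1-g$. A sum of positive terms is within a constant factor of its largest term. Hence every such quantity $f$ satisfies

$$
|\log f(\theta)-\bar f(\theta)|\le C\qquad\text{for all }\theta\in\mathcal C. \tag{7}
$$

Here $\bar f$ is continuous, positively homogeneous and piecewise linear with finitely many pieces. The constant $C$ depends only on the number of nodes.

**Asymptotic notation.** Fix $\theta$, give the line the logits $N\theta$, and let $N\to\infty$. By (7), $f=e^{N\bar f(\theta)+O(1)}$. Write

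- $f\lesssim f'$ if $f\le e^{o(N)}f'$, and $f\approx f'$ if this holds in both directions;
- $f\ll f'$ if $f\le e^{-\delta N}f'$ for some $\delta>0$ and all large $N$.

A *scale* is a sequence of positive integers $\ell=e^{Nx+o(N)}$, and $x\ge0$ is its *exponent*. Real window lengths are rounded down. A probability is *negligible* if it is $O(2^{-N^2})$. All the probabilities that we bound from below are at least $e^{-O(N)}$, so negligible errors can be discarded.

**Basic estimates.** By monotonicity, all zeros is the worst starting state for obtaining a set. Restarting every $\ell$ stages therefore gives $T_j^+\le\ell/G_j^+(\ell)$. Together with the mirror image, this reads

$$
G_j^\pm(\ell)\le\ell/T_j^\pm. \tag{8}
$$

By Markov's inequality, a set occurs within $2T_j^+$ stages with probability at least $1/2$, from any state. So the absence of a set for $2N^2T_j^+$ stages has negligible probability. The same holds for resets.

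Put $w_j=\sum_{i<j}\lfloor2N^2\tau_i\rfloor$, so that $w_1=0$. Run the line from all initial states with the same $\xi$'s. Except with negligible probability, these trajectories agree on nodes $1,\dots,j-1$ after $w_j$ stages. Indeed, once they agree upstream of node $i$, the next set or reset makes them agree at node $i$. We call this *merging*. It gives

$$
G_j^\pm(\ell)\le W_j^\pm(\ell)\le G_j^\pm(w_j+\ell)+\text{negligible}. \tag{9}
$$

**Lemma 4.** Let $G=G_j^\pm$. There is a continuous function $\gamma$ on $[0,\infty)$ such that $G(\ell)\approx e^{N\gamma(x)}$ for every scale $\ell$ with exponent $x$.

*Proof.* Take $G=G_j^+$. Let $\hat G(s)$ be the probability that the first set occurs no later than an independent time $\Theta$ with $P(\Theta>k)=(1-s)^k$. This is a hitting probability of a killed chain. Apply (7) with the logit of $s$ as an extra coordinate. It gives a continuous $\gamma$ such that $\hat G(s)\approx e^{N\gamma(x)}$ whenever $s=e^{-Nx+o(N)}\le1/2$. For $\ell\ge2N^2$, the claim follows from

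$$
\hat G(N^2/\ell)-e^{-N^2}\le G(\ell)\le e\,\hat G(1/\ell).
$$

For smaller $\ell$ it suffices to show that $G(1)\approx G(2N^2)$. We prove that $G(\ell)\le j\ell^jG(1)$ for every $\ell$.

Trace a set of node $j$ upstream until reaching node $1$ or a node that was set on input $0$. This gives $i\le j$ and stages $k_i\le\dots\le k_j\le\ell$ such that

$$
\xi_i^{k_i}\le g_i(0,0),\qquad \xi_{i'}^{k_{i'}}\le g_{i'}(1,0)\quad(i<i'\le j),
$$

where $g_1(0,0)$ means $g_1(0)$. The probability of these inequalities does not depend on the stages. When all the stages equal $1$, they force a set of node $j$ at stage $1$, so this probability is at most $G(1)$. A union bound finishes the proof. ∎

**Lemma 5.** If $\ell$ is a scale and $\tau_i\lesssim\ell$ for all $i<j$, then

$$
W_j^\pm(\ell)\approx G_j^\pm(\ell)\approx\min(1,\ell/T_j^\pm).
$$

*Proof.* We drop the indices. Since $w_j\lesssim\ell$, (9) and Lemma 4 give $W(\ell)\approx G(\ell)$. The upper bound now follows from (8). The lower bound follows from $1/2\le W(2T)\le\lceil2T/\ell\rceil\,W(\ell)$. ∎

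**Lemma 6.** Let $\ell\le\lceil T_j^-/8\rceil$ be a scale with $\tau_i\ll\ell$ for all $i<j$. From any initial state, and hence also in the stationary line,

$$
P(Y_j^k=1\text{ for }2\ell<k\le3\ell)\gtrsim\min(1,\ell/T_j^+).
$$

*Proof.* It suffices to have a set in stages $\ell+2,\dots,2\ell+1$ and no reset in stages $\ell+3,\dots,3\ell$. Since $w_j\le\ell$ for large $N$, merging lets us evaluate this event in the stationary line.

The set has probability $\approx\min(1,\ell/T_j^+)$ by Lemma 5. By (8) and (9), a reset in the second window has probability at most $(w_j+2\ell-2)/T_j^-+o(1)\le1/4+o(1)$. Both required events are decreasing in the $\xi$'s, so the Harris inequality gives the claim. ∎

The next lemma limits how sharply $j$ nodes can measure the length of a run.

**Lemma 7.** For scales $\ell\le\ell'$,

$$
G_j^\pm(\ell')\lesssim(\ell'/\ell)^j\,G_j^\pm(\ell).
$$

*Proof.* We treat $G_j^+$ by induction on $j$, for all autonomous lines at once. Let $x\le x'$ be the exponents of $\ell$ and $\ell'$. By Lemma 4, we may assume that $[x,x']$ contains none of the exponents of $\tau_1,\dots,\tau_{j-1}$, and that $\ell$ and $\ell'$ are multiples of $3$.

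If $\tau_i\ll\ell$ for all $i<j$, the claim follows from Lemma 5. This covers $j=1$.

Otherwise, let $i<j$ be the first node with $\tau_i\gg\ell'$. All earlier nodes $i'$ have $\tau_{i'}\ll\ell$. Let $G^{(0)}$ and $G^{(1)}$ be the function $G_j^+$ when $Y_i$ is frozen at $0$ and at $1$. We claim that, for $t\in\{\ell,\ell'\}$,

$$
G_j^+(t)\approx G^{(0)}(t)+\frac t{T_i^+}\,G^{(1)}(t). \tag{10}
$$

For the upper bound, condition on the path of $Y_i$. By (8), it leaves $0$ within $t$ stages with probability at most $t/T_i^+$. In that case the conditional probability of a set of node $j$ is at most $G^{(1)}(t)$, and otherwise it equals $G^{(0)}(t)$.

For the lower bound, $G_j^+\ge G^{(0)}$ by monotonicity. By Lemma 6, $Y_i$ equals $1$ throughout the last $t/3$ stages with probability $\gtrsim t/T_i^+$. Node $j$ is then set with conditional probability at least $G^{(1)}(t/3)\approx G^{(1)}(t)$. This proves (10).

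The frozen lines have $j-i\le j-1$ nodes. The induction hypothesis applied to (10) gives the lemma. ∎

Call node $i$ *slow* if $\tau_{i'}\ll\tau_i$ for all $i'<i$. In particular, node $1$ is slow.

**Lemma 8.** Let node $i$ be slow, with $T:=T_i^-\ll T_i^+$. For $j>i$, let $S_j^\pm$ be the value of $T_j^\pm$ when $Y_i$ is frozen at $0$. Suppose that $j$ is the first index after $i$ with $\min(S_j^+,S_j^-)\gg T$. Let $\Gamma$ be the function $G_j^+$ when $Y_i$ is frozen at $1$. Then $j$ is the next slow node, and

$$
T_j^-\approx S_j^-,\qquad \frac1{T_j^+}\approx\frac1{S_j^+}+\frac{\Gamma(T)}{T_i^+}. \tag{11}
$$

*Proof.* Put $\rho=T/T_i^+\ll1$.

*Step 1: node $i$ is rarely $1$.* In the stationary line, for any window of length $\lesssim T$,

$$
P(Y_i=1\text{ somewhere in the window})\lesssim\rho. \tag{12}
$$

Indeed, the $2N^2T$ stages before the window contain a reset, except with negligible probability. The event in (12) then requires a set in those stages or in the window. By Lemma 5, such a set has probability $\lesssim\rho$.

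*Step 2: every node $i'$ with $i<i'<j$ has $\tau_{i'}\lesssim T$.* If $S_{i'}^+\lesssim T$, this follows from $T_{i'}^+\le S_{i'}^+$.

Otherwise $S_{i'}^-\lesssim T$. Start from all ones. Nodes $1,\dots,i$ merge with the stationary trajectory within $w_{i+1}\approx T$ stages. By (12), $Y_i$ is $0$ throughout the next $2S_{i'}^-$ stages with probability $1-o(1)$. Given this, node $i'$ is reset there with probability at least $1/2$. Thus $G_{i'}^-(w_{i+1}+2S_{i'}^-)\ge1/3$, and (8) gives $T_{i'}^-\lesssim T$.

It follows that $w_j\approx T$. With $\ell=\lceil T/8\rceil$, Lemma 5 gives

$$
W_j^\pm(\ell)\approx\min(1,T/T_j^\pm). \tag{13}
$$

*Step 3: sets of node $j$.* Fix a window of length $\ell$. Keep nodes $1,\dots,i$ stationary, and restart the later nodes from zero $w_j$ stages before the window. By merging, this changes the sets of node $j$ in the window with negligible probability.

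Condition on the path of $Y_i$ over these $w_j+\ell$ stages. If it is identically $0$, a set has probability at most $(w_j+\ell)/S_j^+$ by (8). Otherwise a set has probability at most $\Gamma(w_j+\ell)\approx\Gamma(T)$. By (12),

$$
W_j^+(\ell)\lesssim T/S_j^++\rho\,\Gamma(T)\ll1.
$$

Conversely, $T_j^+\le S_j^+$ by monotonicity. By Lemma 6, $Y_i$ equals $1$ throughout the window with probability $\gtrsim\rho$, so $W_j^+(\ell)\gtrsim\rho\,\Gamma(T)$. Together with (13), these bounds prove the second relation in (11).

*Step 4: resets of node $j$.* Monotonicity gives $T_j^-\ge S_j^-$. By (12), $Y_i$ is $0$ throughout the window with probability $1-o(1)$. Given this, a reset is at least as likely as in the line frozen at $0$ and started from all ones. By the choice of $j$, Lemma 5 applies to that line, so $W_j^-(\ell)\gtrsim T/S_j^-$. With (13), this proves the first relation in (11).

By (11), $\tau_j\gg T$. Step 2 then shows that $j$ is the next slow node. ∎

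## Appendix B: Proof of Theorem 2

*Part I: reduction.* Replace every $g_j$ by $(1-2\eta)g_j+\eta$. This preserves monotonicity. As $\eta\to0$, the stationary laws converge to the original ones, because those are unique. We may therefore assume that all probabilities lie in $(0,1)$.

Under $H_h$, the bit of the FC is a Markov chain. It moves up with probability $u_h=\mathbb E_h\,g_1(\mathbf U,0)$ and down with probability $d_h=\mathbb E_h[1-g_1(\mathbf U,1)]$. The bounds on the likelihood ratio give

$$
u_1\le e^au_0,\qquad d_1\ge e^{-b}d_0. \tag{14}
$$

The two hypotheses thus give autonomous lines that differ only in the two logits $\theta_1(0)\le\theta_1(1)$ of the first node. That node has $T_1^+=1/u$ and $T_1^-=1/d$, so

$$
\bar T_1^+=\max(-\theta_1(0),0),\qquad \bar T_1^-=\max(\theta_1(1),0). \tag{15}
$$

Let $\Pi(\theta)$ be the stationary probability that $Y_L=0$. Consider $\theta,\theta'\in\mathcal C$ that differ only at the first node. For $a',b'\ge0$, say that node $i$ has *gain at most* $(a',b')$ if

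$$
\bar T_i^+(\theta')\ge\bar T_i^+(\theta)-a',\qquad \bar T_i^-(\theta')\le\bar T_i^-(\theta)+b'.
$$

We will show that if node $1$ has gain at most $(a',b')$, then

$$
\bar\Pi(\theta)-\bar\Pi(\theta')\le E_L(a',b'). \tag{16}
$$

*Part II: proof of (16) within a cell.* Cut the interior of $\mathcal C$ by finitely many hyperplanes into open cells. Choose the cuts so that on each cell every $\bar T_j^\pm$ is linear, and the difference of any two of them is positive, negative or identically zero. The set of slow nodes is then constant on each cell.

At a slow node $i$, we have $\bar T_i^+\ne\bar T_i^-$ throughout the cell. To see this, note that by the coupling (2), $\bar T_i^+$ is nonincreasing and $\bar T_i^-$ is nondecreasing in every coordinate of $\theta$. If they were the same linear form on an open cell, that form would be zero. For $i>1$, this contradicts slowness. For $i=1$, it contradicts (15), because $\theta_1(0)<\theta_1(1)$ in the interior of $\mathcal C$.

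Let $\theta$ and $\theta'$ lie in one cell. Choose $K$ larger than $-\bar\Pi$ and all the $\bar T_j^\pm$ at both points. Append an auxiliary node $L+1$ with logits

$$
\theta_{L+1}(0,0)=\theta_{L+1}(1,0)=-K,\qquad\theta_{L+1}(0,1)=K,\qquad\theta_{L+1}(1,1)=2K.
$$

Whatever its input, its mean times to a set and to a reset are at least $e^{NK}$. So it is slow, and the index $j$ in Lemma 8 exists for every slow node $i\le L$.

This node measures $\Pi$. Take $\ell=\lceil\max_{j\le L}\tau_j\rceil\ll e^{NK}$. Given the path of $Y_L$, the resets of node $L+1$ are independent, and their expected number in $\ell$ stages is at most $1$. The probability of at least one reset is then within a factor $2$ of that expected number. Since $e^{-NK}\ll\Pi$, averaging over the path gives $W_{L+1}^-(\ell)\approx\ell e^{-NK}\Pi\ll1$. By Lemma 5,

$$
\bar T_{L+1}^-=K-\bar\Pi \tag{17}
$$

at both points.

Now let $i<j$ be consecutive slow nodes, put $m=j-i$, and suppose that node $i$ has gain at most $(a'',b'')$. The frozen lines in Lemma 8 do not involve node $1$, so they are the same at $\theta$ and $\theta'$. There are two cases.

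(a) Suppose that $\bar T_i^-<\bar T_i^+$ on the cell. Pass from $\theta$ to $\theta'$ in (11), ignoring factors $e^{o(N)}$. The quantity $1/T_i^+$ grows by at most $e^{Na''}$. By Lemma 7 and the monotonicity of $\Gamma$, the quantity $\Gamma(T_i^-)$ grows by at most $e^{Nmb''}$. The time $T_j^-$ is unchanged. So node $j$ has gain at most $(a''+mb'',0)=\mathsf A_m(a'',b'')$.

(b) Suppose that $\bar T_i^+<\bar T_i^-$ on the cell. The mirror image of (11) is

$$
T_j^+\approx S_j^+,\qquad\frac1{T_j^-}\approx\frac1{S_j^-}+\frac{\Gamma(T_i^+)}{T_i^-}.
$$

Here $S_j^\pm$ refers to $Y_i$ frozen at $1$, and $\Gamma$ is $G_j^-$ with $Y_i$ frozen at $0$. By Lemma 7, the last term shrinks by at most $e^{N(ma''+b'')}$. So node $j$ has gain at most $(0,ma''+b'')=\mathsf O_m(a'',b'')$.

Apply this along the slow nodes from $1$ to $L+1$. The lengths $m$ sum to $L$, so the second coordinate of the resulting gain bound is at most $E_L(a',b')$. By (17), this proves (16) within a cell.

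*Part III: proof of (16) in general.* The cone $\mathcal C$ is the union of three convex cones, defined by

$$
\theta_1(0)\le0\le\theta_1(1),\qquad 0\le\theta_1(0)\le\theta_1(1),\qquad\theta_1(0)\le\theta_1(1)\le0.
$$

Each has nonempty interior, and the functions (15) are linear on each.

Suppose first that $\theta$ and $\theta'$ lie in the same one of these cones. Translate the segment between them by a small generic vector from the interior of that cone. The translated segment meets the cutting hyperplanes in finitely many points. On a subsegment of relative length $\sigma$, node $1$ has gain at most $(\sigma a',\sigma b')$. By Part II and homogeneity, $\bar\Pi$ decreases by at most $\sigma E_L(a',b')$ along any such subsegment inside a cell. Summing over the pieces and using the continuity of $\bar\Pi$ gives (16).

Apply this with $(a',b')=(0,0)$, in both directions. It shows that $\bar\Pi$ does not change when a positive $\theta_1(0)$ is lowered to $0$, or when a negative $\theta_1(1)$ is raised to $0$. These moves leave (15) unchanged and bring any two points into the first cone. Hence (16) holds in general.

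*Part IV: conclusion.* Let $\theta$ and $\theta'$ be the logits under $H_0$ and $H_1$. The differences $\log(1/u)-\bar T_1^+$ and $\log(1/d)-\bar T_1^-$ lie in $[0,\log2]$. By (14), node $1$ therefore has gain at most $(a+\log2,\ b+\log2)$. Being a maximum of linear forms, $E_L$ is subadditive. So (7) and (16) give

$$
\log\frac{P_0(Y_L=0)}{P_1(Y_L=0)}\le E_L(a,b)+E_L(\log2,\log2)+2C.
$$

The last two terms depend only on $L$, which proves the theorem. ∎

## References

[1] G. Zeng, X. Ren, and J. Wu, "Low-complexity distributed detection with one-bit memory under Neyman-Pearson criterion," arXiv:2104.10980, 2021.

[2] M. E. Hellman and T. M. Cover, "Learning with finite memory," *Ann. Math. Statist.*, vol. 41, no. 3, pp. 765–782, 1970.

[3] T. Berg, O. Ordentlich, and O. Shayevitz, "Statistical inference with limited memory: A survey," arXiv:2312.15225.

[4] W. P. Tay, J. N. Tsitsiklis, and M. Z. Win, "On the subexponential decay of detection error probabilities in long tandems," *IEEE Trans. Inf. Theory*, vol. 54, no. 10, pp. 4767–4771, 2008.

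[5] W. P. Tay, J. N. Tsitsiklis, and M. Z. Win, "Data fusion trees for detection: Does architecture matter?" arXiv:0803.2337, 2008.

[6] S. Salehkalaibar, M. Wigger, and L. Wang, "Hypothesis testing over the two-hop relay network," arXiv:1708.05198, 2017.

[7] J. J. Hopfield, "Kinetic proofreading: A new mechanism for reducing errors in biosynthetic processes requiring high specificity," *Proc. Natl. Acad. Sci. USA*, vol. 71, no. 10, pp. 4135–4139, 1974.

[8] T. W. McKeithan, "Kinetic proofreading in T-cell receptor signal transduction," *Proc. Natl. Acad. Sci. USA*, vol. 92, no. 11, pp. 5042–5046, 1995.

[9] J. A. Owen and J. M. Horowitz, "Size limits sensitivity in all kinetic schemes," arXiv:2112.07777, 2021.

[10] J. G. Propp and D. B. Wilson, "Exact sampling with coupled Markov chains and applications to statistical mechanics," *Random Structures Algorithms*, vol. 9, pp. 223–252, 1996.

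[11] T. E. Harris, "A lower bound for the critical probability in a certain percolation process," *Proc. Cambridge Philos. Soc.*, vol. 56, pp. 13–20, 1960.

[12] M. I. Freidlin and A. D. Wentzell, *Random Perturbations of Dynamical Systems*, 3rd ed. Springer, 2012.
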